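\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.85in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{open}[theorem]{Open Problem}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\rw}{\mathrm{rw}}
\newcommand{\lsp}{\lambda^{\mathrm{sp}}}
\newcommand{\ltr}{\lambda^{\triangle}}
\newcommand{\lcut}{\lambda^{\mathrm{cut}}}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{\bf Recovering Graph Cuts up to the Optimal Threshold via Triangle Inequalities:\\ A Guarantee Beyond the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
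\maketitle

\begin{abstract}
Ratio cuts and normalized cuts are the objectives behind spectral clustering. Ling and Strohmer proved that a semidefinite relaxation recovers a partition exactly if the largest inter-cluster degree is below $1/4$ of the smallest algebraic connectivity of a cluster. Boedihardjo, Deng, and Strohmer showed that the partition remains a minimum ratio cut up to the constant $1/2$, and no further, but their argument does not find the partition. We prove that the relaxation becomes exact up to $1/2$ once triangle inequalities are added. This holds for both objectives, for any number of clusters and any cluster sizes, and it is false without the added constraints. The result is a special case of a \emph{metric proximity condition}, which replaces the algebraic connectivity by a quantity within $O(\sqrt{\log N})$ of the sparsest cut of the cluster, and the largest inter-cluster degree by a local average. On graphs with $N$ vertices, this can increase the admissible inter-cluster weights by a factor of order $N^2$. The condition also has a converse: it holds for every partition into $k$ clusters that is $Ck\sqrt{\log N}$-stable in the sense of Bilu and Linial. For two parallel lines with a Gaussian kernel, it gives the asymptotically exact threshold for optimality.
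\end{abstract}

\section{Introduction}

Splitting a weighted graph into well-connected groups is a basic step in data analysis, and spectral clustering is a standard tool when the groups are elongated or non-convex~\cite{vL}. The method relaxes two combinatorial problems, the minimum ratio cut~\cite{HK} and the minimum normalized cut~\cite{SM}. Since these problems are hard in general, one looks for conditions on a partition under which an efficient algorithm finds it and proves that it is optimal.

Ling and Strohmer~\cite{LS} gave such a condition for a semidefinite program (SDP) of the type proposed in~\cite{XJ,PW}. Consider a partition of $N$ vertices into $k$ clusters. Let $\|D_\delta\|$ be the largest total weight that a vertex sends out of its cluster, and let $\lambda$ be the smallest algebraic connectivity of a cluster. Their relaxation of the ratio cut is exact under the \emph{spectral proximity condition} $\|D_\delta\|<\lambda/4$, and a similar statement holds for the normalized cut. Boedihardjo, Deng, and Strohmer~\cite{BDS} later proved that $\|D_\delta\|<\lambda/2$ makes the partition the unique minimum ratio cut, and that $1/2$ cannot be increased. Their proof compares partitions directly and yields no algorithm. Their algorithmic guarantee, which concerns two-step spectral clustering, requires $\|D_\delta\|\le c\lambda/\log N$ with $c$ depending on the balance of the clusters.

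Whatever the constant, conditions of this form have two further weaknesses. The algebraic connectivity of an elongated cluster is much smaller than the cost of cutting it: for a path on $n$ vertices these are of order $n^{-2}$ and $n^{-1}$. Moreover, $\|D_\delta\|$ treats clusters that touch at one vertex as if they touched everywhere. This leaves two questions. Can a tractable relaxation reach the threshold $1/2$? And is there a guarantee that is close to necessary on \emph{every} graph, rather than only on the worst one?

We answer both questions for the relaxation obtained by adding triangle inequalities to the SDP of~\cite{LS}. Our main result, Theorem~\ref{thm:main}, shows that it is exact under a deterministic \emph{metric proximity condition}, which removes both weaknesses and does not involve $k$ or the balance of the clusters. In particular, it is exact whenever $\|D_\delta\|<\lambda/2$, and the constant for normalized cuts also improves from $1/4$ to the optimal $1/2$. The relaxation has to be strengthened for this: the original SDP can fail at $\|D_\delta\|=\frac49\lambda$, and on two paths joined by a bridge it fails at weights of order $N^2$ times smaller than those covered by our theorem. In the converse direction, our condition holds whenever the partition remains the unique optimum under all multiplicative perturbations of the weights by factors up to $Ck\sqrt{\log N}$.

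Several ingredients come from earlier work. The triangle inequalities for partition matrices are known. They serve as cutting planes for the k-means SDP in~\cite{PSW}, and De Rosa and Khajavirad~\cite{DK} showed that they define facets of the ratio-cut polytope and proved a two-cluster recovery guarantee for the resulting linear relaxation of k-means. Our measure of within-cluster connectivity is the Goemans--Linial relaxation of sparsest cut, analyzed by Arora, Rao, and Vazirani~\cite{ARV}. Our measure of inter-cluster connectivity is related to the boundary-linked expanders of~\cite{GRST}. Stability was introduced by Bilu and Linial~\cite{BL}. Makarychev, Makarychev, and Vijayaraghavan~\cite{MMV} proved that convex relaxations of Max Cut and Multiway Cut are exact on stable instances, and obtained lower bounds from a doubled graph. Our stability results are modeled on theirs; the study of sparsest cut in this framework is suggested in~\cite{Ang}. The new step is Lemma~\ref{lem:potential}. It extracts from any feasible matrix a function on the vertices that bounds the savings on all inter-cluster edges and is Lipschitz inside each cluster. This function replaces the dual certificate of~\cite{LS}.

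\subsection{Organization of the paper}
Section~\ref{s:cuts} introduces the two cut problems and the measures of connectivity. Section~\ref{s:sdp} contains the relaxation and the main theorem. Section~\ref{s:opt} discusses the sharpness of the condition, two examples, and the converse for stable partitions. The proofs are collected in Section~\ref{s:proofs}.

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$. The vector $1_S$ is the indicator of a set $S$, $e_i$ is a standard basis vector, $1_N$ is the all-one vector, and $J_n$ is the $n\times n$ all-one matrix. For a matrix $Z$ with real spectrum, $\lambda_l(Z)$ is its $l$-th smallest eigenvalue. The norms $\|Z\|$, $\|Z\|_F$, and $\|Z\|_\infty$ are the operator norm, the Frobenius norm, and the largest absolute row sum, and $\lag Y,Z\rag=\Tr(Y^\top Z)$. The relation $Z\succeq0$ means positive semidefinite, while $Z\ge0$ is entrywise. Finally, $x_+=\max(x,0)$.

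\section{Graph cuts and the connectivity of clusters}\label{s:cuts}

\subsection{Ratio cuts and normalized cuts}
Let $W=(w_{ij})$ be a symmetric nonnegative $N\times N$ matrix, $D=\diag(W1_N)$, and $L=D-W$. To treat both objectives together, we give each vertex a mass $m_i>0$ and put
\[
M=\diag(m),\qquad m(S)=\sum_{i\in S}m_i,\qquad w(S,T)=\sum_{i\in S,\,j\in T}w_{ij}.
\]
Throughout, $2\le k<N$. For a partition $\{\Gamma_a\}_{a=1}^k$ of $[N]$ into nonempty clusters with masses $\mu_a=m(\Gamma_a)$, define
\begin{equation}\label{eq:cut}
\Cut_m(\{\Gamma_a\})=\sum_{a=1}^k\frac{w(\Gamma_a,\Gamma_a^c)}{\mu_a}=\lag L,X\rag,
\qquad X=\sum_{a=1}^k\frac{1_{\Gamma_a}1_{\Gamma_a}^\top}{\mu_a}.
\end{equation}
We call $X$ the partition matrix. The choice $m=1_N$ gives RatioCut, and $m=W1_N$ gives NCut.

We use the matrices of~\cite{LS}. Let $W_{\iso}$ keep the entries of $W$ inside the clusters, and let $W_\delta=W-W_{\iso}$. Their degree matrices are $D_{\iso},D_\delta$ and their Laplacians are $L_{\iso},L_\delta$. For NCut we also need $P_\delta=D^{-1}W_\delta$ and, when $D_{\iso}$ is invertible, $L_{\rw,\iso}=D_{\iso}^{-1}L_{\iso}$.

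\subsection{Within-cluster connectivity}
For a nonzero symmetric array $\rho\ge0$ on $\Gamma_a$ with zero diagonal, set
\begin{equation}\label{eq:R}
R_a(\rho)=\frac{\mu_a\sum_{i<j}w_{ij}\rho_{ij}}{\sum_{i<j}m_im_j\rho_{ij}},
\end{equation}
where both sums run over pairs in $\Gamma_a$. Minimizing over three nested classes gives three notions of connectivity.
\begin{enumerate}
\item The \emph{algebraic connectivity} $\lsp_a$ is the minimum over squared Euclidean distances $\rho_{ij}=\|v_i-v_j\|^2$. By the Courant--Fischer theorem, it is the second smallest eigenvalue of the $a$-th diagonal block of $M^{-1}L_{\iso}$.
\item The \emph{metric connectivity} $\ltr_a$ is the minimum over squared Euclidean distances that also satisfy $\rho_{jl}\le\rho_{ij}+\rho_{il}$ for all $i,j,l$. This is the Goemans--Linial SDP.
\item The \emph{sparsest cut} $\lcut_a$ is the minimum over cut metrics $\rho_{ij}=|1_S(i)-1_S(j)|$. Equivalently, it is the minimum of $w(S,T)\big(\frac1{m(S)}+\frac1{m(T)}\big)$ over all splittings $\Gamma_a=S\sqcup T$ into nonempty sets.
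\end{enumerate}
All three are $+\infty$ for a singleton. We write $\lsp,\ltr,\lcut$ for their minima over $a$. Let $\alpha_N\ge1$ be the supremum of $\lcut_a/\ltr_a$ over all connected clusters with between $2$ and $N$ vertices and arbitrary weights and masses. Then
\begin{equation}\label{eq:chain}
\lsp_a\le\ltr_a\le\lcut_a\le\alpha_N\ltr_a,\qquad \alpha_N=O(\sqrt{\log N}).
\end{equation}
The bound on $\alpha_N$ is due to~\cite{ARV} for unit masses. For general masses it follows from~\cite{CNR}, where the integrality gap of the Goemans--Linial SDP on $N$ vertices is shown to be $O(\sqrt{\log N})$ for arbitrary demands.

\subsection{Inter-cluster connectivity}
Let $\delta_i=(D_\delta)_{ii}$ be the inter-cluster degree of vertex $i$, and let $\delta(S)=\sum_{i\in S}\delta_i$. For $\beta\ge0$ define the \emph{averaged inter-cluster degree}
\begin{equation}\label{eq:tau}
\tau_a(\beta)=\max_{\emptyset\ne S\subseteq\Gamma_a}\frac{\delta(S)-\beta\,w(S,\Gamma_a\setminus S)}{m(S)}.
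\end{equation}
It is nonincreasing in $\beta$, and
\[
0\le\frac{\delta(\Gamma_a)}{\mu_a}\le\tau_a(\beta)\le\tau_a(0)=\max_{i\in\Gamma_a}\frac{\delta_i}{m_i}.
\]
The max-flow min-cut theorem gives the following interpretation. Place a load $\delta_i$ on each vertex, and let the loads flow inside $\Gamma_a$ along edges of capacity $\beta w_{ij}$. Then $\tau_a(\beta)$ is the smallest achievable maximal load per unit mass.

\section{SDP relaxation with triangle inequalities and main results}\label{s:sdp}

\subsection{The strengthened relaxation}
The \emph{basic SDP} is the following program over symmetric matrices:
\begin{equation}\label{prog:basic}
\min\ \lag L,Z\rag\quad\text{s.t.}\quad Z\succeq0,\quad Z\ge0,\quad Zm=1_N,\quad\Tr(MZ)=k.
\end{equation}
For $m=1_N$ it is the RatioCut-SDP of~\cite{LS}. For $m=W1_N$ it is their NCut-SDP, written there in the variable $D^{1/2}ZD^{1/2}$. We study the \emph{Triangle-SDP}:
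\begin{equation}\label{prog:tri}
\min\ \lag L,Z\rag\quad\text{s.t.}\quad Z\text{ is feasible for~\eqref{prog:basic}},\quad
Z_{ij}+Z_{il}\le Z_{ii}+Z_{jl}\quad\forall i,j,l.
\end{equation}
The $O(N^3)$ added constraints say that if $j$ and $l$ share a cluster with $i$, then they share one with each other. Every partition matrix satisfies them. They are exactly the triangle inequalities for the distances
\begin{equation}\label{eq:rho}
\rho_{ij}=Z_{ii}+Z_{jj}-2Z_{ij},\qquad\text{in terms of which}\qquad\lag L,Z\rag=\sum_{i<j}w_{ij}\rho_{ij}.
\end{equation}
We call a relaxation \emph{exact} if the matrix $X$ in~\eqref{eq:cut} is its unique minimizer. In that case $\{\Gamma_a\}$ is the unique optimal partition, and it can be read off from the solution without rounding.

\subsection{Main theorems}

\begin{theorem}[\bf Metric proximity condition]\label{thm:main}
Suppose that for some $\beta\in[0,1)$,
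\begin{equation}\label{eq:main}
\max_{a\ne b}\big(\tau_a(\beta)+\tau_b(\beta)\big)<(1-\beta)\,\ltr.
\end{equation}
Then the Triangle-SDP~\eqref{prog:tri} is exact. More precisely, if $\eta>0$ is the difference between the two sides of~\eqref{eq:main}, then every feasible $Z$ satisfies
\begin{equation}\label{eq:growth}
\lag L,Z\rag-\lag L,X\rag\ge\frac\eta2\,\big\|M^{1/2}(Z-X)M^{1/2}\big\|_F^2.
\end{equation}
\end{theorem}

A fraction $\beta$ of each within-cluster edge is used to spread out the inter-cluster degrees, and the remaining fraction holds the cluster together. The condition is tractable: $\ltr$ is computed by one SDP per cluster, and the flow interpretation of~\eqref{eq:tau} turns the search for $\beta$ into a linear program. By~\eqref{eq:growth}, approximate minimizers are close to $X$.

Taking $\beta=0$ and using only $\ltr\ge\lsp$, we obtain Theorems~3.1 and~3.2 of~\cite{LS} for the strengthened relaxation, with $1/2$ in place of $1/4$.

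\begin{corollary}[\bf Optimal spectral proximity condition]\label{cor:spectral}
The Triangle-SDP for RatioCut is exact if
\begin{equation}\label{eq:rcut}
\|D_\delta\|<\frac{\lambda_{k+1}(L_{\iso})}{2}.
\end{equation}
The Triangle-SDP for NCut is exact if
\begin{equation}\label{eq:ncut}
\frac{\|P_\delta\|_\infty}{1-\|P_\delta\|_\infty}<\frac{\lambda_{k+1}(L_{\rw,\iso})}{2}.
\end{equation}
\end{corollary}

The same proof applies to the combinatorial problem and to a linear relaxation. Part~(a) below extends~\cite[Theorem~2.2]{BDS}, and part~(b) concerns the linear program of~\cite{DK} restricted to its triangle constraints.

\begin{proposition}\label{prop:variants}
\textup{(a)} If~\eqref{eq:main} holds with $\lcut$ in place of $\ltr$, then $\{\Gamma_a\}$ is the unique minimizer of $\Cut_m$.

\textup{(b)} If~\eqref{eq:main} holds with $\ltr$ replaced by the minimum of $R_a(\rho)$ over all $a$ and all nonzero semimetrics $\rho$, then~\eqref{prog:tri} is exact even without the constraint $Z\succeq0$.
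\end{proposition}

\section{Optimality of the metric proximity condition}\label{s:opt}

We now compare~\eqref{eq:main} with the true thresholds of the two relaxations and of the combinatorial problem. Following~\cite{BL}, for $\gamma\ge1$ we call a partition \emph{$\gamma$-stable} if it is the unique minimizer of $\Cut_m$ for every symmetric weight matrix $W'$ with $W\le W'\le\gamma W$. The masses are held fixed in this definition, also for NCut. Thus $1$-stable means uniquely optimal.

\subsection{Two copies of a graph}
The metric connectivity cannot be replaced by a larger quantity for any cluster whatsoever.

\begin{theorem}\label{thm:double}
Let $H$ be a weighted graph on $n\ge2$ vertices with masses $m_i$. Let $\Gamma_1,\Gamma_2$ be two copies of $H$, and join the two copies of each vertex $i$ by an edge of weight $\eps m_i$. Then:
\begin{enumerate}
\item[(a)] The Triangle-SDP is exact if and only if $2\eps<\ltr$, that is, if and only if~\eqref{eq:main} holds for some $\beta$.
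\item[(b)] The partition is $\gamma$-stable if and only if $2\gamma\eps<\lcut$.
\end{enumerate}
\end{theorem}

Let $H$ be the complete graph with unit weights and equal masses. Then $R_a$ is constant, so $\lsp=\lcut$. With $m_i=1$, condition~\eqref{eq:rcut} reads $2\eps<\lcut$. With $\eps<1$ and $m_i=(n-1)/(1-\eps)$, the masses are the degrees, $\|P_\delta\|_\infty=\eps$, and~\eqref{eq:ncut} again reads $2\eps<\lcut$. Hence the partition stops being the unique optimum as soon as the condition of Corollary~\ref{cor:spectral} fails, and no relaxation can have a constant larger than $1/2$. For RatioCut this was observed in~\cite{BDS}. Adding isolated copies of $H$ extends the example to every $k$.

The basic SDP does not reach $1/2$. Take a triangle $\{2,3,4\}$ with edge weights $3/4$, attach vertex $1$ to vertex $2$ with weight $1$, and use unit masses. The partition $\{1\},\{2,3,4\}$ has $\|D_\delta\|=1$, $\lambda_3(L_{\iso})=9/4$, and value $4/3$. However,
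\[
Z=\tfrac14\big(J_4+(e_1-e_3)(e_1-e_3)^\top+(e_1-e_4)(e_1-e_4)^\top\big)
\]
is feasible for~\eqref{prog:basic} and has value $5/4$. In the next two examples, both for RatioCut, the gap between the two relaxations is unbounded.

\subsection{Two paths joined by a bridge}

\begin{theorem}\label{thm:bridge}
Let $n\ge2$. Consider the path on $[2n]$ with unit weights, except that the middle edge has weight $\eps>0$, and let $\Gamma_1,\Gamma_2$ be its two halves. The Triangle-SDP is exact if $\eps<2/3$. The matrix $X$ is not a minimizer of the basic SDP if $\eps\ge27/n^2$.
\end{theorem}

For $\eps>n^2/(n^2-1)$ it is cheaper to cut a neighboring edge, so our condition is asymptotically within a factor $3/2$ of the threshold for optimality. Of the gain $n^2$, one factor $n$ comes from the metric connectivity and the other from averaging the inter-cluster degree.

\subsection{Two parallel lines}
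We next revisit an example of~\cite{LS}. The two clusters consist of the points $(\pm\frac\Delta2,\frac{i-1}{n-1})$, $1\le i\le n$, and the weights are given by the kernel $e^{-\|x-y\|^2/(2\sigma^2)}$. Put
\[
\eps=e^{-\frac{\Delta^2}{2\sigma^2}},\qquad
\kappa_t=e^{-\frac{t^2}{2\sigma^2(n-1)^2}},\qquad
s_r=\sum_{t=1}^{n-1}t^r\kappa_t,\qquad
\eps_*=\frac{2s_1}{n(1+2s_0)}.
\]

\begin{theorem}\label{thm:lines}
Let $n$ be even and $0<\sigma<1/6$.
\begin{enumerate}
\item[(a)] If $\eps<\eps_*/(1+11\sigma)$, then the Triangle-SDP is exact.
\item[(b)] If $\eps>\eps_*/(1-6\sigma)$, then the two lines do not form a minimum ratio cut.
\item[(c)] If $\eps>40(\frac1n+3\sigma)\eps_*$, then $X$ is not a minimizer of the basic SDP.
\end{enumerate}
\end{theorem}

As $\sigma\to0$, the Triangle-SDP is therefore exact up to a factor $1+o(1)$ of the largest $\eps$ at which the two lines are optimal at all. For $1/n\ll\sigma\ll1$ one has $\eps_*\sim\sqrt{2/\pi}\,\sigma$, whereas the basic SDP needs $\eps=O(\sigma^2)$.

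\subsection{Stable partitions and an open problem}
The following converse to Theorem~\ref{thm:main} holds on all graphs.

\begin{theorem}[\bf Stable partitions satisfy the condition]\label{thm:stable}
Condition~\eqref{eq:main} holds with $\beta=1/2$, and so the Triangle-SDP is exact, in each of the following cases.
\begin{enumerate}
\item[(a)] The partition is $\gamma$-stable with $\gamma\ge100(k-1)\alpha_N$.
\item[(b)] For some $\gamma\ge100\,\alpha_N$, the partition is $\gamma$-stable whenever the masses in any one cluster are multiplied by $4\mu_{(1)}/\mu_{(2)}$. Here $\mu_{(1)}\ge\mu_{(2)}$ are the two largest cluster masses.
\end{enumerate}
\end{theorem}

Part~(b) removes the dependence on $k$ for partitions that also tolerate a change of the masses. In part~(a), neither $k$ nor $\alpha_N$ can be dropped.

\begin{proposition}\label{prop:lower}
There are $\gamma$-stable partitions for which $X$ is not a minimizer of the Triangle-SDP: \textup{(a)} with two clusters and at most $2n$ vertices, whenever $1\le\gamma<\alpha_n$; \textup{(b)} with $k$ clusters, whenever $1\le\gamma<k-4$.
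\end{proposition}

For two clusters, the stability needed on $N$ vertices thus lies between $\alpha_{\lfloor N/2\rfloor}$ and $100\,\alpha_N$. It is known that $\alpha_N\ge\exp(\Omega(\sqrt{\log\log N}))$~\cite{KM}, and a recent preprint~\cite{OAI} gives a lower bound of order $\sqrt{\log N}/(\log\log N)^3$ along a sequence of values of $N$. We do not know whether the two factors in Theorem~\ref{thm:stable}(a) must multiply.

\begin{open}
Is there a constant $C$ such that the Triangle-SDP is exact for every $C(k+\alpha_N)$-stable partition?
\end{open}

\section{Proofs}\label{s:proofs}

\subsection{Proofs of Theorem~\ref{thm:main} and its consequences}

\subsubsection{Notation and preliminaries}
Fix a feasible $Z$ for~\eqref{prog:tri}, with distances $\rho$ as in~\eqref{eq:rho}. Define
\[
p_{ib}=\sum_{l\in\Gamma_b}m_lZ_{il},\qquad q_{ab}=\sum_{i\in\Gamma_a}m_ip_{ib}.
\]
The constraints give $p_{ib}\ge0$ and $\sum_bp_{ib}=1$, so $p_{ib}$ is a fractional assignment of vertex $i$ to the clusters. Also $q_{ab}=q_{ba}$ and $\sum_bq_{ab}=\mu_a$. We measure the error of $Z$ by
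\begin{equation}\label{eq:E}
E=\sum_{a<b}q_{ab}\Big(\frac1{\mu_a}+\frac1{\mu_b}\Big)=k-\sum_a\frac{q_{aa}}{\mu_a}.
\end{equation}
The triangle constraint reads $Z_{ii}-Z_{ij}\ge Z_{il}-Z_{jl}$. Averaging it over $l\in\Gamma_a$ with weights $m_l/\mu_a$ gives
\begin{equation}\label{eq:avg}
Z_{ii}-Z_{ij}\ge\frac{p_{ia}-p_{ja}}{\mu_a}\qquad\text{for all }i,j\in[N],\ a\in[k].
\end{equation}

\begin{lemma}\label{lem:E}
We have $\lag L_{\iso},Z\rag\ge\ltr E$ and $\|M^{1/2}(Z-X)M^{1/2}\|_F^2\le2E$.
\end{lemma}

\begin{proof}
By the trace constraint,
\[
\sum_a\frac1{\mu_a}\sum_{\substack{i<j\\ i,j\in\Gamma_a}}m_im_j\rho_{ij}
=\sum_a\Big(\sum_{i\in\Gamma_a}m_iZ_{ii}-\frac{q_{aa}}{\mu_a}\Big)=E.
\]
Since $Z\succeq0$, the array $\rho$ consists of squared Euclidean distances, and it satisfies the triangle inequalities. On each cluster, either $\rho$ vanishes or $R_a(\rho)\ge\ltr$. Summing over the clusters proves the first claim.

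Since $\sum_a(p_{ia}-p_{ja})=0$, the right side of~\eqref{eq:avg} is nonnegative for some $a$. Hence $0\le Z_{ij}\le Z_{ii}$, and
\[
\sum_{i,j}m_im_jZ_{ij}^2\le\sum_im_iZ_{ii}\sum_jm_jZ_{ij}=k.
\]
Moreover, $\sum_{i,j}m_im_jX_{ij}^2=k$ and $\sum_{i,j}m_im_jZ_{ij}X_{ij}=k-E$. Expanding the square proves the second claim.
\end{proof}

\subsubsection{A Lipschitz potential}
Lemma~\ref{lem:E} bounds from below what $Z$ pays inside the clusters. The next lemma bounds what it saves between them.

\begin{lemma}\label{lem:potential}
For $i\in\Gamma_a$ define
\[
f_i=\frac{1-p_{ia}}{\mu_a}+\max_{b\ne a}\frac{p_{ib}}{\mu_b}\ \ge0.
\]
Then:
\begin{enumerate}
\item[(i)] $\frac1{\mu_a}+\frac1{\mu_b}-\rho_{ij}\le f_i+f_j$ for $i\in\Gamma_a$ and $j\in\Gamma_b$ with $a\ne b$;
\item[(ii)] $|f_i-f_j|\le\rho_{ij}$ for $i,j\in\Gamma_a$;
\item[(iii)] $\sum_{i\in\Gamma_a}m_if_i\le\sum_{b\ne a}q_{ab}\big(\frac1{\mu_a}+\frac1{\mu_b}\big)$.
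\end{enumerate}
\end{lemma}

\begin{proof}
Add~\eqref{eq:avg} for $(i,j,a)$ and for $(j,i,b)$. For all vertices $i,j$ and all clusters $a,b$, this gives
\begin{equation}\label{eq:key}
\rho_{ij}\ge\frac{p_{ia}-p_{ja}}{\mu_a}+\frac{p_{jb}-p_{ib}}{\mu_b}.
\end{equation}
In the situation of (i), it follows that
\[
\frac1{\mu_a}+\frac1{\mu_b}-\rho_{ij}\le
\Big(\frac{1-p_{ia}}{\mu_a}+\frac{p_{ib}}{\mu_b}\Big)+\Big(\frac{1-p_{jb}}{\mu_b}+\frac{p_{ja}}{\mu_a}\Big)\le f_i+f_j.
\]
For (ii), let $b\ne a$ attain the maximum in $f_j$. Then $f_j-f_i$ is at most the right side of~\eqref{eq:key}, hence at most $\rho_{ij}$. The same holds with $i$ and $j$ exchanged. For (iii), write $1-p_{ia}=\sum_{b\ne a}p_{ib}$, bound the maximum in $f_i$ by the sum, and add over $i\in\Gamma_a$ with weights $m_i$.
\end{proof}

\subsubsection{Completing the proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Under $X$, an edge between $\Gamma_a$ and $\Gamma_b$ has length $\frac1{\mu_a}+\frac1{\mu_b}$. Thus Lemma~\ref{lem:potential}(i) gives
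\[
\lag L_\delta,X-Z\rag\le\sum_{i=1}^N\delta_if_i.
\]
Write $\tau_a=\tau_a(\beta)\ge0$. Fix $a$ and consider the level sets $S_t=\{i\in\Gamma_a:f_i>t\}$. By~\eqref{eq:tau},
\begin{align*}
\sum_{i\in\Gamma_a}\delta_if_i=\int_0^\infty\delta(S_t)\,dt
&\le\int_0^\infty\big(\tau_a\,m(S_t)+\beta\,w(S_t,\Gamma_a\setminus S_t)\big)\,dt\\
&=\tau_a\sum_{i\in\Gamma_a}m_if_i+\beta\sum_{\substack{i<j\\ i,j\in\Gamma_a}}w_{ij}|f_i-f_j|.
\end{align*}
Sum over $a$ and apply parts (iii) and (ii) of Lemma~\ref{lem:potential}:
\begin{align*}
\lag L_\delta,X-Z\rag&\le\sum_{a<b}(\tau_a+\tau_b)\,q_{ab}\Big(\frac1{\mu_a}+\frac1{\mu_b}\Big)+\beta\lag L_{\iso},Z\rag\\
&\le\max_{a\ne b}(\tau_a+\tau_b)\,E+\beta\lag L_{\iso},Z\rag.
\end{align*}
Since $L=L_{\iso}+L_\delta$ and $\lag L_{\iso},X\rag=0$, we conclude that
\[
\lag L,Z-X\rag\ge(1-\beta)\lag L_{\iso},Z\rag-\max_{a\ne b}(\tau_a+\tau_b)\,E.
\]
By Lemma~\ref{lem:E}, the right side is at least $\eta E$, and~\eqref{eq:growth} follows.
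\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:spectral}]
Take $\beta=0$. For RatioCut, $\tau_a(0)\le\|D_\delta\|$ and $\ltr\ge\lsp=\lambda_{k+1}(L_{\iso})$. For NCut, $\tau_a(0)\le\|P_\delta\|_\infty$. As in~\cite{LS}, the inequality $D_{\iso}\succeq(1-\|P_\delta\|_\infty)D$ and the Courant--Fischer theorem give
\[
\ltr\ge\lambda_{k+1}(D^{-1}L_{\iso})\ge(1-\|P_\delta\|_\infty)\,\lambda_{k+1}(L_{\rw,\iso}).
\]
In both cases~\eqref{eq:main} follows from the hypothesis.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:variants}]
The quantity $\ltr$ and the constraint $Z\succeq0$ entered the proof of Theorem~\ref{thm:main} only through the bound $R_a(\rho)\ge\ltr$ in Lemma~\ref{lem:E}. If $Z$ is the matrix of a partition $\{\Gamma_b'\}$, then $\rho$ is the sum of the cut metrics of the sets $\Gamma'_b$ with coefficients $1/m(\Gamma'_b)$. Hence $R_a(\rho)\ge\lcut$ on each cluster where $\rho\ne0$, which proves (a). If $Z\succeq0$ is dropped, $\rho$ is still a semimetric, which proves (b).
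\end{proof}

\subsection{Proofs of Theorems~\ref{thm:double}, \ref{thm:bridge}, and~\ref{thm:lines}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:double}]
Here $\lag L,X\rag=2\eps$ and $\tau_a(\beta)=\eps$ for all $\beta$. Let $\mu$ be the total mass of $H$.

(a) Sufficiency is Theorem~\ref{thm:main}. For necessity, let $\|v_i-v_j\|^2$ attain $\ltr$ on $H$. Translate and scale so that $\sum_im_iv_i=0$ and $\sum_im_i\|v_i\|^2=1$. The denominator of~\eqref{eq:R} is then $\mu$, so $\sum_{i<j}w_{ij}\|v_i-v_j\|^2=\ltr$. Let $G_{ij}=\lag v_i,v_j\rag$. The triangle inequalities say that $\lag v_i-v_l,v_j-v_l\rag\ge0$, and summing over $l$ with weights $m_l$ gives $\mu G_{ij}+1\ge0$. Therefore
\[
Z=\tfrac12\,J_2\otimes\big(J_n/\mu+G\big)
\]
is nonnegative and positive semidefinite, and the normalization gives both linear equality constraints. The distance~\eqref{eq:rho} between any copy of $i$ and any copy of $j$ is $\frac12\|v_i-v_j\|^2$. Thus $Z\ne X$ is feasible for~\eqref{prog:tri} with value $\ltr$, and exactness forces $2\eps<\ltr$.

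(b) Any admissible $W'$ has $\tau_a(0)\le\gamma\eps$, and its clusters have sparsest cut at least $\lcut$. Sufficiency follows from Proposition~\ref{prop:variants}(a). For necessity, multiply the inter-cluster edges by $\gamma$, so that the partition has value $2\gamma\eps$. Cutting both copies of $H$ along the same sparsest cut gives another partition, of value $\lcut$.
\end{proof}

The negative results for the basic SDP use the $n\times n$ matrix
\[
F_{ij}=\frac1n\Big(1+\cos\frac{2\pi(i-j)}n\Big).
\]
For $n\ge2$ it satisfies $F\succeq0$, $F\ge0$, $F1_n=1_n$, $\Tr F=2$, and
\begin{equation}\label{eq:F}
F_{ii}+F_{jj}-2F_{ij}\le\frac{4\pi^2(i-j)^2}{n^3}.
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:bridge}]
Every semimetric on $[n]$ satisfies
\[
\sum_{i<j}\rho_{ij}\le\sum_{u}u(n-u)\rho_{u,u+1}\le\frac{n^2}4\sum_u\rho_{u,u+1},
\]
so $\ltr\ge4/n$. Let $\eps<2/3$ and take $\beta=\eps$. A nonempty proper subset $S$ of $\Gamma_a$ has $\delta(S)\le\eps$ and $w(S,\Gamma_a\setminus S)\ge1$. Hence $\tau_a(\eps)=\eps/n$, and~\eqref{eq:main} follows from $2\eps<4(1-\eps)$.

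For the second claim, let $t>0$ be small, $g=1_{\Gamma_1}+t(e_{n+1}-e_n)$, and $h=1_{2n}-g$. The matrices $Z_t=(gg^\top+hh^\top)/n$ and $Y=I_2\otimes F$ satisfy all constraints of~\eqref{prog:basic} except the trace constraint. Direct computation and~\eqref{eq:F} give
\begin{align*}
\Tr Z_t&=2-\frac{4t(1-t)}n,&\lag L,Z_t\rag&=\frac2n\big(\eps(1-2t)^2+2t^2\big),\\
\Tr Y&=4,&\lag L,Y\rag&\le\frac{8\pi^2}{n^2}+\frac{4\eps}n.
\end{align*}
So $(1-\theta)Z_t+\theta Y$ is feasible for some $\theta=2t/n+O(t^2)$, and its value is at most
\[
\frac{2\eps}n+\frac{2t}n\Big(\frac{8\pi^2}{n^2}+\frac{2\eps}n-4\eps\Big)+O(t^2).
\]
If $\eps\ge27/n^2$, the bracket is negative. For small $t$ the value is then below $\lag L,X\rag=2\eps/n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lines}]
Points with indices $i,j$ are joined with weight $\kappa_{|i-j|}$ on the same line and with weight $\eps\kappa_{|i-j|}$ on different lines. Comparison with an integral gives $s_0\le\sqrt{\pi/2}\,\sigma n\le1.26\,\sigma n$. We also have $\kappa_t\le\kappa_r\kappa_{t-r}$ for $0\le r\le t$. Writing $t=\sum_{r=1}^t1$ and $t^2=t+2\sum_{r=1}^{t-1}r$, we obtain
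\begin{equation}\label{eq:moments}
s_1\le s_0(1+s_0),\qquad s_2\le(1+2s_0)s_1,\qquad\eps_*\le\frac{2s_0}n\le3\sigma<\frac12.
\end{equation}

(a) Let $\rho$ be a semimetric on $[n]$, and let $A_t=\sum_{u=1}^{n-t}\rho_{u,u+t}$. Fix $1\le t<n$. Connect each pair $i<j$ by steps of length $t$ starting at $i$, followed by one shorter step if needed. A step $(u,u+t)$ is used by
\[
\lceil u/t\rceil(n-u-t+1)\le\frac{(u+t-1)(n-u-t+1)}t\le\frac{n^2}{4t}
\]
pairs. A step $(u,u+r)$ with $r<t$ is used by $\lceil u/t\rceil\le2n/t$ pairs. The triangle inequality therefore gives
\[
t\sum_{i<j}\rho_{ij}\le\frac{n^2}4A_t+2n\sum_{r<t}A_r.
\]
Multiply by $\kappa_t$, sum over $t$, and use $\sum_{r<t<n}\kappa_t\le s_0\kappa_r$ to get
\[
s_1\sum_{i<j}\rho_{ij}\le\Big(\frac{n^2}4+2ns_0\Big)\sum_t\kappa_tA_t.
\]
Hence $\ltr\ge\frac{4s_1}{n+8s_0}\ge\frac{4s_1}{n(1+11\sigma)}$. Since $\tau_a(0)\le\eps(1+2s_0)$, the hypothesis implies~\eqref{eq:main} with $\beta=0$.

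(b) The two lines have value
\begin{equation}\label{eq:planted}
\lag L,X\rag=\frac{2\eps}n\big(n(1+2s_0)-2s_1\big)=2\eps(1+2s_0)(1-\eps_*).
\end{equation}
The horizontal bisection cuts weight at most $2(1+\eps)s_1$, so its value is at most $4(1+\eps)s_1/n=2(1+\eps)(1+2s_0)\eps_*$. This is smaller than~\eqref{eq:planted} when $\eps(1-2\eps_*)>\eps_*$, which follows from the hypothesis and~\eqref{eq:moments}.

(c) The matrix $Z=\frac12J_2\otimes F$ is feasible for~\eqref{prog:basic}. Edges whose indices differ by $t\ge1$ have total weight at most $4n\kappa_t$, and edges with equal indices have length zero. By~\eqref{eq:F} and~\eqref{eq:moments},
\[
\lag L,Z\rag\le\frac{8\pi^2s_2}{n^2}\le4\pi^2\,\frac{(1+2s_0)^2}{n}\,\eps_*\le40\Big(\frac1n+3\sigma\Big)(1+2s_0)\,\eps_*.
\]
On the other hand, \eqref{eq:planted} is at least $\eps(1+2s_0)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:stable} and Proposition~\ref{prop:lower}}

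\begin{proof}[\bf Proof of Theorem~\ref{thm:stable}]
Under a partition, the length~\eqref{eq:rho} of an edge is zero if its ends lie in the same part. Otherwise it is the sum of the reciprocal masses of the two parts. Let $\rho^*$ be the lengths under $\{\Gamma_a\}$, and let $\rho'$ be those under a different $k$-partition. Multiplying the weights of the shortened edges by $\gamma$ and using stability gives
\begin{equation}\label{eq:gainloss}
\gamma\cdot\mathrm{gain}<\mathrm{loss},\qquad
\mathrm{gain}=\sum_{i<j}w_{ij}(\rho^*_{ij}-\rho'_{ij})_+,\quad
\mathrm{loss}=\sum_{i<j}w_{ij}(\rho'_{ij}-\rho^*_{ij})_+.
\end{equation}

Put $\Lambda=\gamma/(k-1)$ in case~(a) and $\Lambda=\gamma$ in case~(b), so that $\Lambda\ge100\,\alpha_N$. In case~(b), to \emph{inflate} a cluster means to multiply its masses by $4\mu_{(1)}/\mu_{(2)}$. Given any cluster, inflating the heaviest of the others makes the latter at least four times as heavy as the given one. The symbols below refer to the original masses unless stated otherwise.

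Let $\phi=\max_b\delta(\Gamma_b)/\mu_b$. Fix a splitting $\Gamma_a=S\sqcup T$ with $0<m(S)\le m(T)$, and write $s=m(S)$ and $c=w(S,T)$. We bound $c$ from below using two kinds of competing partitions.

\medskip\noindent{\bf Step 1: Moving $S$ to another cluster $\Gamma_b$.}
Only three kinds of edges can become longer. Edges between $S$ and $T$ get length at most $\frac2{\mu_a}+\frac1{\mu_b}$. Inter-cluster edges at $T$ have total weight at most $\phi\mu_a$, and they grow by at most $\frac1{m(T)}-\frac1{\mu_a}\le\frac{2s}{\mu_a^2}$. Inter-cluster edges at $S$ grow by at most $(\frac1{\mu_b}-\frac1{\mu_a})_+$. Thus
\begin{equation}\label{eq:moveloss}
\mathrm{loss}\le c\Big(\frac2{\mu_a}+\frac1{\mu_b}\Big)+\frac{2\phi s}{\mu_a}+\delta(S)\Big(\frac1{\mu_b}-\frac1{\mu_a}\Big)_+.
\end{equation}

In case~(a), choose $b\ne a$ with $w(S,\Gamma_b)\ge\delta(S)/(k-1)$. The gain is at least $w(S,\Gamma_b)(\frac1{\mu_a}+\frac1{\mu_b})$, so~\eqref{eq:gainloss} gives $\Lambda\delta(S)<2c+2\phi s+\delta(S)$.

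In case~(b), inflate a cluster $b\ne a$ to mass at least $4\mu_a$, and use this mass in~\eqref{eq:moveloss}. The loss is at most $(\frac94c+2\phi s)/\mu_a$. Every inter-cluster edge at $S$ shrinks by at least $\frac3{4\mu_a}$, so $\Lambda\delta(S)<3c+\frac83\phi s$. In both cases,
\begin{equation}\label{eq:I}
\Lambda\,\delta(S)<3c+3\phi s+\delta(S).
\end{equation}

\medskip\noindent{\bf Step 2: Splitting $\Gamma_a$ and merging two parts.}
Splitting $\Gamma_a$ into $S$ and $T$ shortens no edge. Since $\delta(T)/m(T)\le2\delta(\Gamma_a)/\mu_a$, it increases the objective by
\[
\frac{c+\delta(S)}s+\frac{c+\delta(T)}{m(T)}-\frac{\delta(\Gamma_a)}{\mu_a}\le\frac{2c+\delta(S)}s+\phi=:\ell.
\]
Inflating a cluster either leaves this increase unchanged or reduces it. Now merge two of the $k+1$ parts, other than the pair $S,T$. Merging lengthens no edge, so the resulting $k$-partition has loss at most $\ell$. By~\eqref{eq:gainloss}, its gain is less than $\ell/\gamma$.

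Let $\Gamma_r$ be a cluster with $\delta(\Gamma_r)=\phi\mu_r$. In case~(b), inflate a cluster $u\ne r$ to mass at least $4\mu_r$ for the rest of this step. We claim that
\begin{equation}\label{eq:pair}
\frac{w(\Gamma_r,\Gamma_b)}{\mu_r}<\frac{2\ell}\gamma\qquad\text{for all }b\ne r.
\end{equation}
If $a\notin\{r,b\}$, merge $\Gamma_r$ with $\Gamma_b$. If $a\in\{r,b\}$, merge the other of these two clusters with whichever of $S,T$ carries at least half of $w(\Gamma_r,\Gamma_b)$. Either way, edges of total weight at least $\frac12w(\Gamma_r,\Gamma_b)$ shrink from length at least $1/\mu_r$ to zero. This proves~\eqref{eq:pair}.

In case~(a), summing~\eqref{eq:pair} over $b$ gives $\Lambda\phi<2\ell$.

In case~(b), suppose first that $a=r$. Merge $\Gamma_u$ with whichever of $S,T$ carries at least half of $\delta(\Gamma_r)$. The inter-cluster edges at that piece shrink by at least $\frac3{4\mu_r}$, so $\frac38\phi<\ell/\gamma$. Suppose next that $a\ne r$. Merge $\Gamma_r$ with $\Gamma_u$ if $u\ne a$, and with $T$ if $u=a$. The merged part has mass at least $2\mu_r$, so every edge from $\Gamma_r$ to a cluster other than $\Gamma_r$ and $\Gamma_a$ shrinks by at least $\frac1{2\mu_r}$. Hence $\phi-w(\Gamma_r,\Gamma_a)/\mu_r<2\ell/\gamma$, and~\eqref{eq:pair} gives $\phi<4\ell/\gamma$.

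In all cases $\Lambda\phi<4\ell$, that is,
\begin{equation}\label{eq:II}
\Lambda\,\phi s<8c+4\delta(S)+4\phi s.
\end{equation}

\medskip\noindent{\bf Step 3: Verifying the condition.}
Adding~\eqref{eq:I} and~\eqref{eq:II} gives $11c>(\Lambda-7)(\delta(S)+\phi s)$. Since $\Lambda-7\ge88\,\alpha_N$,
\[
w(S,\Gamma_a\setminus S)>8\alpha_N\big(\delta(S)+\phi\,m(S)\big)\qquad\text{whenever }S\subset\Gamma_a,\ 0<m(S)\le\mu_a/2.
\]
It follows that $\lcut>8\alpha_N\phi$, and so $\ltr>8\phi$ by~\eqref{eq:chain}. It also follows that these sets $S$ have a negative numerator in~\eqref{eq:tau} for $\beta=1/2$. The remaining sets have $m(S)>\mu_a/2$ and hence $\delta(S)/m(S)\le2\phi$. Therefore $\tau_a(\frac12)+\tau_b(\frac12)\le4\phi<\frac12\ltr$ for all $a\ne b$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:lower}]
(a) Choose $H$ on at most $n$ vertices with $\lcut>\gamma\ltr$, and choose $\eps$ with $\ltr<2\eps<\lcut/\gamma$. The partition in Theorem~\ref{thm:double} is $\gamma$-stable, while the proof of that theorem gives a feasible matrix of value $\ltr<2\eps$.

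(b) Fix $\omega$ with $\gamma<\omega<k-4$, and let $\mu$ be large. Take vertices $u_1,\dots,u_{k-1}$ of mass $\mu$ and vertices $x,y,z$ of mass $1$. The edge $xu_1$ has weight $\omega$, the edges $xu_2,\dots,xu_{k-1}$ and $yz$ have weight $1$, and there are no other edges. The partition
\[
\{u_1,x\},\ \{u_2\},\ \dots,\ \{u_{k-1}\},\ \{y,z\}
\]
has value $(k-2)(\frac1\mu+\frac1{\mu+1})$, and its value is $O(1/\mu)$ under every admissible $W'$.

Every $k$-partition has a part contained in $\{x,y,z\}$, and any such part other than $\{y,z\}$ contributes at least $1/3$. So for large $\mu$, an optimal partition for $W'$ contains $\{y,z\}$, separates the $u_b$, and attaches $x$ to one of them. Since $w'_{xu_1}\ge\omega>\gamma\ge w'_{xu_b}$ for $b\ge2$, the unique best choice is $u_1$. The partition is therefore $\gamma$-stable.

Let $p=1/((k-1)\mu+2)$, $q=(1-p)/\mu$, and $\theta=(k-3)p$. Note that $q\ge(k-1)p$ and $q,\theta\le1/\mu$. Let $Z$ be the symmetric matrix whose nonzero entries are
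\[
Z_{xx}=2p,\quad Z_{xu_b}=p,\quad Z_{u_bu_b}=q,\quad Z_{yy}=Z_{zz}=\frac{1+\theta}2,\quad Z_{yz}=\frac{1-\theta}2.
\]
Then $Z\ge0$, $Zm=1_N$, and $\Tr(MZ)=k$. The Schur complement $2p-(k-1)p^2/q$ is nonnegative, so $Z\succeq0$. In each row, any two off-diagonal entries sum to at most the diagonal entry. This gives the triangle constraints for distinct $i,j,l$, and the remaining ones follow from $Z\succeq0$. Finally, for large $\mu$,
\[
\lag L,Z\rag=(\omega+k-2)q+2\theta\le\frac{\omega+k}\mu<\frac{2k-4}{\mu+1}\le\lag L,X\rag.\qedhere
\]
\end{proof}

\end{document}
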